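# Optimal Tests for the Number of Components in Normal Mixtures of Nonparametric Regressions with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax separation rate for testing $M_0$ against $M_1>M_0$ components in a normal mixture panel regression whose components have unknown $s$-Hölder regression functions of $q$ regressors. We assume that the panel length $T\ge2$ is fixed, that $s>q/2$, that the regressors are independent of type with a density bounded above and below, that the mixing proportions are bounded below, and that the null components are separated at every regressor value.

With constant component variances, one additional component can be detected at $L^2$ distance $n^{-s/(4s+q^*)}$, where $q^*=q(q+2)/(2q+2)$, and at no smaller order. Two or more additional components are strictly harder to detect, with rate $n^{-s/(4s+q)}$. The exponent $q^*$ comes from an isoperimetric inequality for the set where two regression functions cross.

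We also find the rate for variance functions of any smoothness $r\ge s$, assuming an equally smooth marginal regressor density when $2s<r<\infty$. For constant variances, we give standard normal critical values against one additional component, a test that adapts to a compact range of $s$ up to a logarithm, and a consistent sequential estimator of the number of components given an upper bound.

## 1 Introduction

Finite mixtures describe a population as a small number of latent types, and with panel data the types are often interpreted as technologies or preferences. The number of types is then an object of interest in itself. It is usually estimated with a parametric regression function for each type, so an additional component may reflect a wrong functional form rather than heterogeneity.

Even the parametric testing problem is irregular. In a cross section, splitting a normal component has the same effect, to second order, as raising its variance. A split of order $n^{-1/8}$ can therefore escape detection (Chen and Li, 2009; Kasahara and Shimotsu, 2015). Hao and Kasahara (2022, 2025) show that a second period removes this degeneracy in linear regression mixtures and restores the $n^{-1/4}$ rate of Chen (1995). In the application of their 2022 paper, fewer production technologies are selected once another input enters the regression. They leave flexible functional forms as an open problem.

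This paper solves the testing problem, at the level of minimax rates, when each type has its own unknown smooth regression function. We keep normal errors and conditional independence over time. Assumption 1 and the hypotheses in Section 2 state the remaining conditions. There are three contributions.

First, we find the optimal rate against one additional component when variances are constant. It is
$$n^{-s/(4s+q^*)},\qquad q^*:=\frac{q(q+2)}{2(q+1)}\in(q/2,q).$$
To hide from correlations between periods, the difference between two regression functions must change sign often. To hide from the variance within a period, its square must be nearly constant. A continuous function cannot do both, because it vanishes wherever it changes sign. The least favorable alternatives have nearly constant absolute value and change sign across thin, randomly placed layers.

Second, we show where this effect ends. Three nearby regression functions can oscillate while their dispersion stays constant, so the rate against two or more additional components is $n^{-s/(4s+q)}$. Unknown variance functions can also absorb the layers, and the rate has three regimes as their smoothness varies.

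Third, the optimal tests need only a piecewise polynomial regression and second-order U-statistics. No mixture likelihood is maximized. For constant variances we obtain normal critical values, adaptation up to a logarithm, and a sequential estimator.

Huang, Li and Wang (2013) estimate mixtures of nonparametric regressions, and Kitamura and Laage (2018) study their identification. Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) estimate the number of nonparametric components, or a lower bound on it, from the rank of a two-period distribution. Gassiat and Naulet (2026) give minimax results for the order of Gaussian location mixtures. We know of no earlier separation rate for the problem studied here.

Several of our tools are borrowed. Moment methods for the order of a mixture go back to Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Our quadratic statistics and the second moment method follow Zheng (1996) and Ingster and Suslina (2003), and the scale-by-scale test of smoothness follows Carpentier (2015). We use orthogonal scores with sample splitting, as in Chernozhukov et al. (2018). The two-period signal is a rank-one spike of the kind studied by Perry et al. (2018). Wang et al. (2008) hide an oscillating mean in the variance, and the cost of thin layers is familiar from the theory of phase transitions (Modica, 1987).

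Section 2 sets out the model. Section 3 explains the method for one component against two, and Section 4 treats the general case. Section 5 gives the matching lower bound, and Section 6 covers sequential testing. All proofs are in the appendices. Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm and $(f\otimes f)(x,x'):=f(x)f(x')^\top$.

## 2 Finite mixture panel normal regression model with unknown regression functions

We observe $n$ i.i.d. units $\{(Y_{it},X_{it})\}_{t=1}^T$, with $Y_{it}\in\mathbb R$ and $X_{it}\in\mathcal X:=[0,1]^q$. Let $f(\cdot\,;\theta)$ be the normal density with mean and variance $\theta=(m,v)$. In an $M$-component model, the conditional density of the outcomes given the regressors is
$$\sum_{j=1}^M\alpha_j\prod_{t=1}^T f\big(y_t;\theta_j(x_t)\big),\qquad \theta_j(x)=\big(m_j(x),v_j(x)\big).$$

Let $\|\cdot\|_{C^s}$ be the Hölder norm, including the supremum norm. Fix $\epsilon>0$, $L<\infty$, $s>q/2$ and $r\in[s,\infty]$. **The value $r=\infty$ means that each $v_j$ is constant**, as in Hao and Kasahara (2022).

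**Assumption 1.**

(a) $T\ge2$ is fixed, and $\alpha_j\ge\epsilon$ for all $j$.

(b) $\|m_j\|_{C^s}\le L$, $\|v_j\|_{C^r}\le L$ and $v_j\ge\epsilon$ for all $j$.

(c) The density $p$ of $(X_{i1},\dots,X_{iT})$ satisfies $\epsilon\le p\le1/\epsilon$. If $2s<r<\infty$, the density $p_1$ of $X_{i1}$ satisfies $\|p_1\|_{C^r}\le L$.

The density $p$ is unknown, and the regressors may be serially dependent. For $M_0<M_1\le\bar M$, we test between two sets of models that satisfy Assumption 1:
$$\begin{aligned}
H_0:&\quad M=M_0,\quad |\theta_j(x)-\theta_l(x)|\ge\epsilon\ \text{ for all }x\text{ and all }j\ne l,\\
H_A(\rho):&\quad M=M_1,\quad \|\theta_j-\theta_l\|\ge\rho\ \text{ for all }j\ne l.
\end{aligned}$$
Regression functions may cross under $H_0$ where their variances differ. Nothing restricts crossings under $H_A$.

Define
$$\rho_n:=n^{-1/(4+d)},\qquad d:=\begin{cases}\max\big\{q^*/s,\ \min(q/s,\,2q/r)\big\},&M_1=M_0+1,\\ q/s,&M_1\ge M_0+2.\end{cases}$$
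Propositions 1 and 3 together show that $\rho_n$ is the minimax separation rate.

| Alternative | Smoothness of the variances | $\rho_n$ |
|---|---|---|
| $M_1=M_0+1$ | $4s\frac{q+1}{q+2}\le r\le\infty$ | $n^{-s/(4s+q^*)}$ |
| $M_1=M_0+1$ | $2s\le r\le4s\frac{q+1}{q+2}$ | $n^{-r/(4r+2q)}$ |
| $M_1=M_0+1$ | $s\le r\le2s$ | $n^{-s/(4s+q)}$ |
| $M_1\ge M_0+2$ | $s\le r\le\infty$ | $n^{-s/(4s+q)}$ |

Because $d<2$, all of these rates are faster than $n^{-1/6}$. In this sense, two periods with unknown regression functions are more informative than one period with a correct parametric form.

## 3 Test for $H_0:M=1$ against $H_A:M=2$

This section explains the exponent informally. The proofs do not rely on it.

Consider two equally likely types with means $m\pm\delta$ and a common constant variance $v$, and let $\|\delta\|=\rho$. The residuals $R_t=Y_t-m(X_t)$ satisfy
$$\mathbb E[R_1R_2\mid X]=\delta(X_1)\delta(X_2),\qquad \mathbb E[R_1^2\mid X]=v+\delta(X_1)^2.$$

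A histogram test of the first moment condition, on cubes of side $1/N$, has $N^{2q}$ degrees of freedom. It detects $\delta$ if $n\rho^4\gg N^q$ and $\delta$ has essentially one sign on most cubes. An undetected $\delta$ must therefore change sign at the scale $1/N$ given by $N^q=n\rho^4$. By isoperimetry, its zero set has area at least of order $N$.

Smoothness forces $\delta^2$ to differ from its mean on a layer around this set. The layer has width at least $1/N'$, where $N'=\rho^{-1/s}$. Thus $\delta^2$ has squared distance at least $\rho^4N/N'$ from the constants. A test of the second moment condition at resolution $N'$ detects this if $n\rho^4N/N'\gg N'^{q/2}$.

At the boundary, $N^{q+1}=N'^{(q+2)/2}$, which gives $n\rho^4=\rho^{-q^*/s}$.

## 4 Test for $H_0:M=M_0$ against $H_A:M=M_1$

For general $M_0$, we need analogues of $R_1R_2$ and $R_1^2$ that do not require classifying the units.

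Let $\Psi(y)=(1,y,\dots,y^\nu)^\top$, with $\nu$ as in Lemma 1, and define
$$g(\theta):=\int\Psi(y)f(y;\theta)\,dy,\qquad G(x):=\mathbb E[\Psi(Y_{i1})\mid X_{i1}=x]=\sum_j\alpha_jg(\theta_j(x)).$$
Let $\mathcal K$ be the compact set of $(\alpha_j,\theta_j)_{j\le M_0}$ such that
$$\textstyle\sum_j\alpha_j=1,\quad \alpha_j\ge\epsilon,\quad |m_j|\le L,\quad \epsilon\le v_j\le L,\quad |\theta_j-\theta_l|\ge\epsilon\ \ (j\ne l).$$
Define $\mathcal K'$ in the same way, with separation $\epsilon/2$. Let $\mathcal M$ be the image of $\mathcal K$ under $(\alpha,\theta)\mapsto\sum_j\alpha_jg(\theta_j)$.

Lemma 1 provides a matrix function $A$ and a scalar function $V$ on $\mathbb R^{\nu+1}$, both smooth and compactly supported, with the following properties. At $G=\sum_j\alpha_jg(\theta_j)$ with parameters in $\mathcal K'$, the matrix $A(G)$ is the orthogonal projection onto the complement of $\mathrm{span}\{g(\theta_j)\}$, and
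$$V(G)=\sum_j\alpha_jv_j,\qquad \nabla V(G)^\top\partial_m^ig(\theta_j)=\begin{cases}2,&i=2,\\0,&i=3,4.\end{cases}\tag{1}$$

Divide the units into three parts of size $n'=\lfloor n/3\rfloor$. From the first part, compute the regression estimator $\hat G$ of Lemma 2, and write $\hat G_{it}=\hat G(X_{it})$. Define
$$\begin{aligned}
Z_i^{(1)}&:=V(\hat G_{i1})+\nabla V(\hat G_{i1})^\top\{\Psi(Y_{i1})-\hat G_{i1}\}-\hat c,\\
Z_i^{(2)}&:=\{A(\hat G_{i1})\Psi(Y_{i1})\}\{A(\hat G_{i2})\Psi(Y_{i2})\}^\top.
\end{aligned}$$
If $r=\infty$, choose $\hat c$ so that $Z^{(1)}$ averages to zero over the second part. Otherwise set $\hat c=0$.

For an orthogonal projection $\Pi$ with kernel $\Pi(\cdot,\cdot)$, compute on the third part
$$U(Z,\Pi):=\frac1{n'(n'-1)}\sum_{i\ne l}\langle Z_i,Z_l\rangle\,\Pi(X_i,X_l).$$
Here $X_i$ means $X_{i1}$ for $Z^{(1)}$ and $(X_{i1},X_{i2})$ for $Z^{(2)}$. The inner product of matrices is entrywise.

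Let $\mathcal G(N)$ be the partition of $\mathcal X$ into $N^q$ equal cubes. Set $N=\lceil\rho_n^{-d/q}\rceil$ and $N_j=2^jN$, and let $k\ge0$ be the least integer with $N_k\ge\rho_n^{-1/s}$. Fix an integer $\ell\ge2s$, with $\ell\ge r$ if $r<\infty$, and an integer $K$. We use the following projections.

- $\Pi_j$ projects $L^2(\mathcal X)$ onto the piecewise polynomials of degree at most $\ell$ on $\mathcal G(N_j)$.
- If $r<\infty$, then $D_j:=\Pi_{j+1}-\Pi_j$ for $0\le j<k$. If $r=\infty$, we use only $j=k-1$, with $D_{k-1}:=\Pi_k$.
- $\bar\Pi$ projects $L^2(\mathcal X^2)$ onto the functions that are constant on products of two cubes of $\mathcal G(KN)$.

Let $\tau_j:=\rho_n^4(4^{-j}+2^{-k})$. The test rejects if any of the following events occurs.

- **(R0)** $\sup_x\mathrm{dist}(\hat G(x),\mathcal M)>n^{-1/4}$.
- **(R1)** $U(Z^{(1)},D_j)>C_0\tau_j$ for some $j$. This rule is used only when $d<q/s$, that is, when $M_1=M_0+1$ and $r>2s$.
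- **(R2)** $U(Z^{(2)},\bar\Pi)>C_0\rho_n^4$.

**Proposition 1.** *Suppose that Assumption 1 holds. For every $\beta\in(0,1)$, there are constants $K,C_0,C_1$ such that*
$$\limsup_{n\to\infty}\ \sup_{H_0}\Pr(\text{reject})\le\beta,\qquad \limsup_{n\to\infty}\ \sup_{H_A(C_1\rho_n)}\Pr(\text{accept})\le\beta.$$

With constant variances, there is no need to choose $C_0$. Define
$$\hat\sigma^2(Z,\Pi):=\frac{2}{n'^2(n'-1)^2}\sum_{i\ne l}\langle Z_i,Z_l\rangle^2\,\Pi(X_i,X_l)^2.$$

**Proposition 2.** *Suppose that Assumption 1 holds with $r=\infty$, and let $M_1=M_0+1$. Along every sequence in $H_0$, the ratio $U/\hat\sigma$ converges in distribution to $N(0,1)$ for each of the two statistics in (R1) and (R2). Proposition 1 remains true if these two rules instead compare $U/\hat\sigma$ with the $1-\beta/2$ standard normal quantile.*

## 5 Power of an arbitrary test under local alternatives

The next result shows that the rate cannot be improved, even against a single known null model.

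**Proposition 3.** *Let $P_0\in H_0$ have a component $h$ with $\alpha_h\ge(M_1-M_0+1)\epsilon$, $\|m_h\|_{C^s}<L$, $\|v_h\|_{C^r}<L$ and $\min_xv_h(x)>\epsilon$. For every $\beta>0$, there is $c>0$ such that every sequence of tests $\phi_n$ satisfies*
$$\limsup_{n\to\infty}\Big\{\inf_{P\in H_A(c\rho_n)}\mathbb E_P\phi_n-\mathbb E_{P_0}\phi_n\Big\}\le\beta.$$
*The infimum may be restricted to models with the same regressor density as $P_0$.*

The alternatives behind $q^*$ flip the sign of $\delta$ inside random balls. Near each boundary, $|\delta|$ overshoots slightly, which cancels the dip in $\delta^2$ at low frequencies. For $M_1\ge M_0+2$, the new regression functions are equally spaced phase shifts of one random wave. Their dispersion is exactly constant, so no layer appears.

## 6 Sequential hypothesis testing

Let $r=\infty$, and suppose that $s$ is known only to lie in $[s_0,s_1]$, with $s_0>q/2$. Compute $\hat G$ for smoothness $s_0$, take $\ell\ge2s_1$, and fix a sufficiently large $K$.

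For every power of two $N\le n$, compute $U(Z^{(2)},\bar\Pi)$ on $\mathcal G(KN)$. Also compute $U(Z^{(1)},\Pi)$, where $\Pi$ projects onto the piecewise polynomials on $\mathcal G(N)$. Reject if (R0) occurs, or if any of these statistics exceeds $n^{-1}\log n$ times the square root of the rank of its projection.

Apply this test to the null hypotheses $M=1,\dots,\bar M$ in turn. Let $\hat M$ be the first value that is not rejected, or $\bar M$ if all are rejected.

**Proposition 4.** *Suppose that Assumption 1 holds with $r=\infty$ and $s\in[s_0,s_1]$.*

*(a) The rejection probability tends to zero uniformly over $H_0$.*

*(b) For each $M_1\in(M_0,\bar M]$, there is a constant $C$ such that the rejection probability tends to one uniformly over $H_A\big(C(\log n/n)^{1/(4+d)}\big)$.*

*(c) $\Pr(\hat M=M_0)\to1$ uniformly over $H_0$.*

## 7 Conclusion

Two periods suffice to test the number of components in a normal mixture regression without specifying the regression functions. Under Assumption 1 and pointwise separation of the null components, the optimal rate depends on the number of additional components and on the smoothness of the variances. For one additional component and constant variances, it is governed by the effective dimension $q(q+2)/(2q+2)$.

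The results are asymptotic and rely on normal errors. We have not treated $s\le q/2$, exact constants, or whether the logarithm in Proposition 4 can be reduced.

## Appendix A: Proofs of propositions

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $C_0$, $C_1$ or the model within its class. We repeatedly use the heat equation $\partial_vf=\frac12\partial_m^2f$, which $g$ also satisfies.

### Proof of Proposition 1

We choose $K$, then $C_0$, then $C_1$. It suffices to argue along an arbitrary sequence of models, and we may pass to subsequences.

Condition on the first two parts of the sample. Then $\hat c$ is bounded with probability tending to one, and Lemma 2 gives $e_n:=\sup_x|\hat G-G|=o_p(n^{-1/4})$. Let $p_{12}$ be the density of $(X_{i1},X_{i2})$, and put
$$\bar v:=\sum_a\alpha_av_a,\qquad u_a(x):=A(\hat G(x))\,g(\theta_a(x)).$$
By Taylor's theorem and conditional independence, the conditional means of $Z^{(1)}$ and $Z^{(2)}$, multiplied by the regressor densities, are
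$$\mu_1=p_1\{V(G)-\hat c+O(e_n^2)\},\qquad \mu_2=p_{12}\sum_a\alpha_a\,u_a\otimes u_a.\tag{2}$$

The definitions give $n\rho_n^4\asymp N^q$ and $N_k\asymp\rho_n^{-1/s}$. If $d<q/s$, then $d\ge2q/r$ and $d\ge q^*/s$, so
$$N^{-r}\le\rho_n^2,\qquad n\tau_j\ge cN^{q+1}/N_k\ge cN_k^{q/2}.\tag{3}$$
If moreover $r<\infty$, then $\|\bar vp_1\|_{C^r}\le C$ and $r>2s>1$. Hence
$$\|D_j(\bar vp_1)\|^2\le CN_j^{-2r}\le C\tau_j.\tag{4}$$
The rank of $\bar\Pi$ is at most $C(n\rho_n^4)^2$. By (3), the rank of $D_j$ is at most $C2^{-(k-j)q}(n\tau_j)^2$.

**Step 1: size.** Under $H_0$ we have $G(x)\in\mathcal M$, so the probability of (R0) tends to zero.

Since $A(G)g(\theta_a)=0$, we have $u_a=O(e_n)$ and $\|\mu_2\|^2=o_p(1/n)$. Also $V(G)=\bar v$. If $r=\infty$, then $\hat c-\bar v=O_p(n^{-1/2})$, so $\|\mu_1\|^2=O_p(1/n)$. If $r<\infty$, we use (4). In both cases, whenever (R1) is used, $\|D_j\mu_1\|^2\le C\tau_j$ for all $j$ with probability tending to one.

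For large $C_0$, Lemma 3 and Chebyshev's inequality bound the probability of (R2) by $C/C_0^2+o(1)$. They bound the probability of (R1) by
$$\sum_{j<k}\Big\{\frac{C}{n\tau_j}+\frac{C2^{-(k-j)q}}{C_0^2}\Big\}+o(1)\le\frac C{C_0^2}+o(1),$$
where we used (3) and $k=O(\log n)$.

The same inequalities show that a statistic whose mean is at least twice its threshold exceeds that threshold with probability at least $1-C/C_0^2-o(1)$. It remains to show that, under $H_A(C_1\rho_n)$ and with probability tending to one, either (R0) occurs or some statistic has such a mean.

**Step 2: reduction to small splits.** By the Arzelà–Ascoli theorem, we may assume that the weights converge and that the $M_1$ functions $\theta_a$ converge uniformly. If the limit of $G(x)$ lies outside $\mathcal M$ for some $x$, then (R0) occurs with probability tending to one.

Otherwise, Lemma 1(a) implies that at each $x$ the limiting mixing distribution has exactly $M_0$ atoms, at least $\epsilon$ apart. The distance between two limiting functions is then continuous in $x$ and takes values in $\{0\}\cup[\epsilon,\infty)$. Since $\mathcal X$ is connected, the components form $M_0$ groups that do not depend on $x$.

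Let $\bar\theta_a$ be the weighted average of the functions in the group of $a$, and define
$$z_a:=\theta_a-\bar\theta_a,\qquad \Delta^2:=\sum_a\|z_a\|^2,\qquad G_0:=\sum_a\alpha_ag(\bar\theta_a).$$
Then $z_a\to0$ uniformly. Some group has at least two members, so $\Delta\ge C_1\rho_n/2$. For large $n$, the parameters of $G_0(x)$ lie in $\mathcal K'$ for every $x$.

The linear terms cancel within each group, so $G=G_0+O(\sum_a|z_a|^2)$. Since $e_n=o_p(\rho_n)$, it follows that
$$\|u_a-H_az_a\|=o_p(\Delta),\qquad H_a:=A(G_0)\nabla g(\bar\theta_a).\tag{5}$$
The matrices $H_a(x)$ are bounded and equicontinuous in $x$. Their smallest singular values are at least $c$, by Lemma 1(a) and the compactness of $\mathcal K'$.

If we show that
$$\|\bar\Pi\mu_2\|\ge c\Delta^2,\tag{6}$$
then the mean of the statistic in (R2) is at least $2C_0\rho_n^4$ for large $C_1$.

**Step 3: the case $d=q/s$.** Let $\tilde u_a$ denote the averages of $u_a$ over the cubes of $\mathcal G(KN)$. Here $N^{-s}\le\rho_n$, so (5) and Lemma 4(a) give
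$$\|u_a-\tilde u_a\|\le C(\Delta/K+\rho_n)+o_p(\Delta),$$
with $C$ independent of $K$. By (5), $\sum_a\alpha_a\|u_a\|^2\ge c\Delta^2$ with probability tending to one. For large $K$ and $C_1$, Lemma 4(b) applied to the functions $\sqrt{\alpha_a}\,u_a$ gives (6).

**Step 4: the case $d<q/s$.** Now $r>2s$, one group has two members, and the others have one. We can write $z_a=t_az$, where $z=(\delta,\delta_v)$ and the constants $t_a$ satisfy $\sum_a\alpha_at_a^2=1$. Then $\|z\|\asymp\Delta$, $\|\delta\|_{C^s}\le C$ and $\|\delta_v\|_{C^r}\le C$.

In (5), replace $H_a$ by a constant matrix on each cube of $\mathcal G(KN)$. This changes $H_az_a$ by $o(\Delta)$, and the bound on the singular values gives
$$\|\bar\Pi\mu_2\|\ge c\max\big\{\|\bar\Pi(p_{12}\,\delta\otimes\delta)\|,\ \|\bar\Pi(p_{12}\,\delta_v\otimes\delta_v)\|\big\}-o_p(\Delta^2).\tag{7}$$
Suppose that $\|\delta_v\|\ge\|\delta\|$. Either $\delta_v$ is constant, or it is $r$-Hölder with $N^{-r}\le\rho_n^2$. In both cases Lemma 4 and (7) give (6). We may therefore assume that $\rho:=\|\delta\|\ge\|\delta_v\|$, so that $\rho\asymp\Delta$.

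A second-order expansion gives
$$G-G_0=\tfrac12\delta^2\partial_m^2g+\tfrac12\delta\delta_v\,\partial_m^3g+\tfrac18\delta_v^2\,\partial_m^4g+O(|z|^3),$$
with derivatives evaluated at the average of the split group. By (1),
$$F:=V(G)-\bar v=\delta^2+O(|\delta|^3+|\delta_v|^3).$$
For $r<\infty$, the interpolation inequality $\sup|\delta_v|\le C\|\delta_v\|^{2r/(2r+q)}$ and $r>q$ give $\sup|\delta_v|^3=o(\rho^2)$. The same bound is immediate when $\delta_v$ is constant. Thus, uniformly in $x$,
$$F=\delta^2+o(\delta^2+\rho^2).\tag{8}$$

If $\|D_j\mu_1\|^2\ge2C_0\tau_j$ for some $j$, we are done. Suppose not, and define $b$ and $P_0,\dots,P_k$ as follows.

- If $r<\infty$, let $b=p_1$ and $P_j=\Pi_j(Fp_1)$.
- If $r=\infty$, let $b=1$ and $P_0=\dots=P_{k-1}=\hat c-\bar v$. Let $P_k$ be the $L^2(p_1)$ projection of $F$ onto the range of $\Pi_k$.

In both cases,
$$\|P_{j+1}-P_j\|^2\le CC_0\tau_j\le CC_0C_1^{-4}\rho^4(4^{-j}+2^{-k}).\tag{9}$$
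In the first case, (9) follows from (2) and (4). In the second, note that the $L^2(p_1)$ projection $P$ of any function $\psi$ satisfies
$$\epsilon\|P\|^2\le\int P^2p_1=\int P\psi p_1\le\|P\|\,\|\Pi_k(\psi p_1)\|.$$
Apply this to $\psi=F+\bar v-\hat c$ and use (2).

On a cube $Q\in\mathcal G(N_k)$, the function $\delta$ is within $C\rho_n$ of a polynomial of degree less than $s$. Hence $\delta^2$ is within $C\rho_n(\sup_Q|\delta|+\rho_n)$ of a polynomial of degree at most $\ell$. Also, $b$ is constant on $Q$ up to $o(1)$. Both projections used to define $P_k$ act cube by cube, reproduce polynomials, and are bounded in the supremum norm. Together with (8), this gives
$$\sup_Q|P_k-b\delta^2|\le\{C/C_1+o(1)\}\big(\sup_Q\delta^2+\rho^2\big).\tag{10}$$

For large $C_1$, (9) and (10) are the hypotheses of Lemma 5 for $f=\delta$. Its conclusion and (7) give (6). ∎

### Proof of Proposition 2

Condition as before, and let $R$ be the rank of the projection. Since $d\le q/s<2$, we have $R\to\infty$ and $R=o(n)$ for both statistics. The kernel of the projection is bounded by $CR$ and vanishes unless its arguments lie in the same cell. Each cell has volume of order $1/R$.

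By Step 1 above, $\sup|\mathbb E[Z\mid X]|=O_p(n^{-1/2})$ under $H_0$. Subtracting this conditional mean from $Z$ changes $U$ by a term with mean $O_p(1/n)$ and variance $O_p(n^{-2}+Rn^{-3})$. This term is $o_p(\sqrt R/n)$.

Let $h_{il}$ be the resulting degenerate kernel. The conditional covariance of $Z$ has trace at least $c$, for the following reasons.

- The polynomial $\nabla V(\hat G)^\top\Psi$ is bounded away from the constants, by (1).
- The matrix $A(\hat G)$ is close to a nonzero projection, and $\mathbb E[\Psi\Psi^\top]$ is uniformly positive definite within each type.

Hence $\mathbb Eh_{12}^2\ge cR$. The bound on the kernel of the projection gives
$$\mathbb Eh_{12}^2\le CR,\qquad \mathbb Eh_{12}^4\le CR^3,\qquad \mathbb E\bar h_{12}^2\le CR,$$
where $\bar h_{12}$ is the expectation of $h_{13}h_{23}$ given units 1 and 2.

Theorem 1 of Hall (1984) states that a degenerate U-statistic is asymptotically normal, with variance $2\mathbb Eh_{12}^2/n'^2$, if
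$$\{\mathbb E\bar h_{12}^2+n'^{-1}\mathbb Eh_{12}^4\}/(\mathbb Eh_{12}^2)^2\to0.$$
Here this ratio is $O(1/R+R/n)$. The estimator $\hat\sigma^2$ has relative bias $o_p(1)$ and relative variance $O(1/n+R/n^2)$. This proves the normal limit, and the size bound follows from Bonferroni's inequality.

Under every model, $\mathbb E\hat\sigma^2\le CR/n^2$. For a large enough $C_0$, the new thresholds are therefore below those in (R1) and (R2) with probability as close to one as desired. The power statement follows from the proof of Proposition 1. ∎

### Proof of Proposition 3

Let $J=M_1-M_0+1$, $N=\lceil\rho_n^{-d/q}\rceil$ and $\rho=c_0\rho_n$, with $c_0$ small. The constants $c,C$ below do not depend on $c_0$. Replace component $h$ by $J$ components, each of weight $\alpha_h/J$, with parameters
$$\big(m_h+\rho\eta_a,\ v_h-\rho^2w\big),\qquad a=1,\dots,J.$$
The functions $\eta_a$ and $w$ will be bounded and random, with $\sum_a\eta_a=0$. They will be built from independent variables indexed by $i\in\mathbb Z^q$. They will also be *local*, meaning that their values at $x$ depend only on the variables with $|i-Nx|\le C$.

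**Step 1: the priors.** We use three constructions.

*Construction I, for $J=2$ and $d=q^*/s$.* We first need a smooth function $\chi_0$, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with
$$\int t^j\{\chi_0(t)^2-1\}\,dt=0,\qquad j=0,\dots,q+1.\tag{11}$$
Take a smooth $\chi_1$ that rises from $-1$ to $1$ within $[-t_0,t_0]$. The moments of $\chi_1^2-1$ are $O(t_0)$. Those of order at most $q+1$ can be cancelled by a smooth $\gamma_1$ supported in $[1/2,1]$, with $\sup|\gamma_1|=O(t_0)$. For small $t_0$, the function $\chi_0=\chi_1\sqrt{1+\gamma_1}$ satisfies (11).

Put
$$\kappa=N^{-q/(q+2)},\qquad R=\sqrt q+1,\qquad \chi(y)=\chi_0\big((|y|-R)/\kappa\big).$$
Let $B_i$ be fair $\{0,1\}$ variables, and let $\zeta_i$ have a fixed $C^\infty$ density on $\mathbb R^q$ supported in $[0,1]^q$. Define
$$\eta(x)=\prod_i\chi(Nx-i-\zeta_i)^{B_i},\qquad \eta_1=-\eta_2=\eta,\qquad w=1.$$
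Near any point, only boundedly many factors differ from one. If $Nx\in i+[0,1]^q$, the $i$th factor equals $(-1)^{B_i}$, so $\mathbb E\eta(x)=0$. Moreover, $\|\eta\|_{C^s}\le C(N/\kappa)^s\le C/\rho_n$.

For the other two constructions, let $\varphi(x)=\sum_i\varphi_i\,\psi(Nx-i)$. Here the $\varphi_i$ are uniform on $[0,2\pi]$, and $\psi\in C_c^\infty(\mathbb R^q)$ equals one on $[0,1]^q$. At every $x$, the phase $\varphi(x)$ is uniform modulo $2\pi$.

*Construction II, for $J=2$ and $d=\min(q/s,2q/r)$.* Take $\eta=\cos\varphi$, $\eta_1=-\eta_2=\eta$ and $w=\eta^2$. Then $\|\eta\|_{C^s}\le CN^s\le C/\rho_n$ and $\|w\|_{C^r}\le CN^r\le C/\rho_n^2$.

*Construction III, for $J\ge3$ and $d=q/s$.* Take $\eta_a=\sqrt2\cos(\varphi+2\pi a/J)$ and $w=1$. Then $\|\eta_a\|_{C^s}\le C/\rho_n$.

In each case, Assumption 1 holds for small $c_0$ and large $n$. For $a\ne a'$, the variable $\|\eta_a-\eta_{a'}\|^2$ has mean at least $c$, and by locality its variance is $O(N^{-q})$. All other pairs of components are at least $\epsilon/2$ apart. The prior therefore gives probability $1-o(1)$ to $H_A(cc_0\rho_n)$.

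**Step 2: expansion of the likelihood ratio.** Let $1+\Lambda$ be the likelihood ratio of one unit with respect to $P_0$. Let $\pi_h$ be the posterior probability of type $h$ under $P_0$. Put $S_t=\partial_mf/f$ and $\dot S_t=\partial_vf/f$, both evaluated at $(Y_t;\theta_h(X_t))$. Let $\Sigma=J^{-1}\sum_a\eta_a\otimes\eta_a$.

Expand in powers of $\rho$. The linear term vanishes because $\sum_a\eta_a=0$. Using the heat equation, we obtain
$$\Lambda=\rho^2\Lambda_2+\rho^3\Lambda_3+O(\rho^4),$$
$$\Lambda_2=\pi_h\Big[\sum_t\{\Sigma(X_t,X_t)-w(X_t)\}\dot S_t+\sum_{t<t'}\Sigma(X_t,X_{t'})S_tS_{t'}\Big].\tag{12}$$
The remainder is in $L^2(P_0)$ and is uniform over the prior. Indeed, the expansion holds uniformly in $L^2$ under component $h$, and $\mathbb E_{P_0}[\pi_h^2W^2]\le\mathbb E_{P_0}[W^2\mid\text{type }h]$ for any $W$.

In Constructions I and II, $\Sigma=\eta\otimes\eta$, and $\Lambda_3=0$ by symmetry. In Construction III,
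$$\Sigma=\cos\varphi\otimes\cos\varphi+\sin\varphi\otimes\sin\varphi.$$
There, $\Lambda_3$ is a finite sum of terms $W\prod_tF_t(X_t)$. The $F_t$ are bounded local fields, and $W$ is a fixed function of the data with bounded conditional second moment.

The first sum in (12) vanishes in Constructions II and III.

**Step 3: the layers in Construction I.** Let $\xi=\eta^2-\mathbb E\eta^2$. We claim that, for every $I\in\mathcal G(N)$,
$$\sup_x|\mathbb E\eta(x)^2-1|\le C\kappa^{q+3},\qquad N^{2q}\iint_{I\times I}\{\mathbb E\,\xi(x)\xi(x')\}^2\,dx\,dx'\le C\kappa^{q+2}.\tag{13}$$

Put $\gamma=\chi^2-1$. By (11) and Taylor's theorem, for every smooth $\Phi$ and $0\le j\le q+2$,
$$\Big|\int\big\{\chi_0((t-R)/\kappa)^2-1\big\}\Phi(t)\,dt\Big|\le C\kappa^{j+1}\sup_{|t-R|\le1}|\Phi^{(j)}(t)|.\tag{14}$$
In polar coordinates, the case $j=q+2$ gives $|\mathbb E\gamma(y-\zeta_i)|\le C\kappa^{q+3}$ for all $y$. Since
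$$\eta(x)^2=\prod_i\{1+B_i\gamma(Nx-i-\zeta_i)\}$$
has independent factors, the first claim in (13) follows.

Let $\Gamma(y,y')=\mathbb E[\gamma(y-\zeta_i)\gamma(y'-\zeta_i)]$. The same product formula gives
$$|\mathbb E\,\xi(x)\xi(x')|\le C\kappa^{q+3}+C\sum_i|\Gamma(Nx-i,Nx'-i)|,$$
and only boundedly many $i$ contribute on $I\times I$.

The difference of two independent copies of $\zeta_i$ has a bounded density, and $\gamma$ is even. By Plancherel's theorem,
$$\iint\Gamma^2\le C\|\gamma*\gamma\|^2\le C\sup|\hat\gamma|^2\,\|\gamma\|^2\le C\kappa\sup|\hat\gamma|^2.$$

The Fourier transform $\hat\gamma(u)$ is the integral in (14) with $\Phi(t)=t^{q-1}\int_{S^{q-1}}\cos(t\,u^\top e)\,de$. The stationary phase bound for smooth measures on the sphere (Stein, 1993, Chapter VIII) gives
$$|\Phi^{(j)}(t)|\le C(1+|u|)^{j-(q-1)/2},\qquad |t-R|\le1.$$
This bound is immediate when $q=1$.

Apply (14) with $j=0$ when $1+|u|\ge1/\kappa$, and with $j=q$ otherwise. In both cases $|\hat\gamma(u)|\le C\kappa^{(q+1)/2}$. Thus $\iint\Gamma^2\le C\kappa^{q+2}$, which proves (13).

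**Step 4: the second moment.** Let primes denote an independent draw from the prior, and let $\bar P$ be the prior mixture of the laws of the sample. With inner products in $L^2(P_0)$,
$$\mathbb E_{P_0}\Big(\frac{d\bar P}{dP_0^n}\Big)^2=\mathbb E\,(1+\langle\Lambda,\Lambda'\rangle)^n\le\mathbb E\exp(n\langle\Lambda,\Lambda'\rangle).\tag{15}$$
Since $d<2$, we have $n\rho^6\to0$. Hence, uniformly over the prior,
$$n\langle\Lambda,\Lambda'\rangle=n\rho^4\big\{\langle\Lambda_2,\Lambda_2'\rangle+\rho\langle\Lambda_2,\Lambda_3'\rangle+\rho\langle\Lambda_3,\Lambda_2'\rangle\big\}+o(1).$$
In Construction I, replace $\eta^2-1$ by $\xi$ in (12). By (13), the error is at most $CN^q\kappa^{q+3}=C\kappa=o(1)$.

Because $n\rho^4\le c_0^4N^q$, what remains is a sum of boundedly many terms of the form $t_*\mathcal T$, where $|t_*|\le c_0^4$ and
$$\mathcal T=N^q\int_{\mathcal X^T}\omega(x)\prod_tF_t(x_t)\,dx.$$
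Here $\omega$ is bounded and nonrandom. Each $F_t$ is a bounded local field from the first draw, multiplied by one from the second; either may be constant. By independence of the draws, $F_t$ has mean zero whenever one of its two factors does.

A term that involves the second sum in (12), from either draw, has at least two mean-zero fields. So does a term $\xi(x_t)\xi'(x_{t'})$ with $t\ne t'$. For all these terms, Lemma 6 gives $\mathbb Ee^{t\mathcal T}\le1+C|t|$ for small $|t|$.

The only other terms occur in Construction I and have the form
$$\mathcal T=\sum_{I\in\mathcal G(N)}N^q\int_I\omega\,\xi\xi'.$$
The summands are bounded and have mean zero. By (13), their variances are at most $C\kappa^{q+2}=CN^{-q}$. By locality, they can be divided into boundedly many classes of independent variables. Hölder's inequality then gives $\mathbb Ee^{t\mathcal T}\le e^{Ct^2}$ for small $|t|$.

One more application of Hölder's inequality bounds (15) by $1+Cc_0^4+o(1)$. The total variation distance between $\bar P$ and $P_0^n$ is therefore at most $Cc_0^2+o(1)$. Choose $c_0$ so that $Cc_0^2\le\beta$. ∎

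### Proof of Proposition 4

(a) Under $H_0$, $\|\mu_1\|^2+\|\mu_2\|^2=O_p(1/n)$, and this bounds the means of all the statistics at once. By Lemma 3, each statistic exceeds its threshold with conditional probability $O_p((\log n)^{-2})$, uniformly. There are $O(\log n)$ statistics, and the probability of (R0) tends to zero.

(b) Repeat the proof of Proposition 1 with $\rho_n$ replaced by $\tilde\rho_n=(\log n/n)^{1/(4+d)}$, and with $N$ rounded up to a power of two. The two-period threshold at $N$ is at most $C\tilde\rho_n^4$. When $d<q/s$, the calculation in (3) shows that the one-period threshold at $N_k$ is at most $C\tilde\rho_n^42^{-k}$. The required $K$ depends on $s$ only through $\ell$.

Steps 2–4 show that either (R0) occurs or some statistic has mean at least twice its threshold. By Lemma 3, such a statistic rejects with probability $1-O(1/\log n)$.

(c) For $M<M_0$, the sets $\mathcal M$ for $M$ and for $M_0$ components are compact, and they are disjoint by Lemma 1(a). Rule (R0) therefore rejects each $M<M_0$ with probability tending to one uniformly. Part (a) completes the proof. ∎

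## Appendix B: Auxiliary results and their proofs

**Lemma 1.** *There is $\nu$, depending only on $\bar M$, with the following properties.*

*(a) For any distinct $\theta_1,\dots,\theta_{2\bar M}$, the vectors $\partial_m^ig(\theta_j)$, with $0\le i\le4$ and $j\le2\bar M$, are linearly independent.*

*(b) Functions $A$ and $V$ with the properties stated in Section 4 exist.*

*Proof.* (a) We use the argument of Belkin and Sinha (2010). The expressions
$$\sum_{i,j}a_{ij}\,\partial_m^i\int y^lf(y;\theta_j)\,dy,\qquad l=0,1,\dots,$$
are polynomials in $(a,\theta)$. By Hilbert's basis theorem, there is $\nu$ such that they all vanish whenever those with $l\le\nu$ do. In that case,
$$\sum_j\Big(\sum_ia_{ij}t^i\Big)\exp(m_jt+v_jt^2/2)=0\quad\text{for all }t.$$
Order the pairs $(v_j,m_j)$ lexicographically and let $t\to\infty$. The polynomial factors must vanish one after another, so $a=0$.

(b) Consider the map
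$$(\alpha,\theta,a)\mapsto\sum_{j\le M_0}\big\{\alpha_jg(\theta_j)+a_{3j}\partial_m^3g(\theta_j)+a_{4j}\partial_m^4g(\theta_j)\big\}.$$
Its domain is the manifold of parameters with positive weights summing to one and distinct $\theta_j$, taken modulo relabeling. By (a), the map is injective on the compact set $\mathcal K'\times\{0\}$ and is an immersion at each point of this set. It therefore embeds a neighborhood of the set.

On the image, define $V=\sum_j\alpha_jv_j$, and let $A$ be the projection onto the complement of $\mathrm{span}\{g(\theta_j)\}$. Extend both functions to $\mathbb R^{\nu+1}$, using a tubular neighborhood and a cutoff that equals one near the compact image. Differentiating $V$ with respect to $v_j$, $a_{3j}$ and $a_{4j}$ gives (1). ∎

**Lemma 2.** *Let $\hat G$ be the least squares fit of $\Psi(Y_{i1})$ on the piecewise polynomials in $X_{i1}$ of degree $\ell$ on $\mathcal G(\lceil n^{1/(2s+q)}\rceil)$. Uniformly under Assumption 1, $\sup_x|\hat G-G|=o_p(n^{-1/4})$.*

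*Proof.* Since $g$ is a polynomial and $r\ge s$, we have $\|G\|_{C^s}\le C$. By Bernstein's inequality, with probability tending to one, the normalized Gram matrices of all cells have eigenvalues in $[\epsilon/2,2/\epsilon]$.

On this event, the conditional bias is $O(n^{-s/(2s+q)})$. All conditional moments of $\Psi(Y_{i1})$ are bounded. By the Marcinkiewicz–Zygmund inequality, the stochastic error on each cell has $L^l$ norm $O(n^{-s/(2s+q)})$ for every fixed $l$. Taking the maximum over the cells costs a factor $O(n^{1/l})$. Since $s/(2s+q)>1/4$, a large $l$ gives the result. ∎

**Lemma 3.** *Let $(Z_i,X_i)$ be i.i.d., where $X_i$ has density $p\le C$ and $\mathbb E[|Z_i|^2\mid X_i]\le C$. Let $\mu(x)=p(x)\mathbb E[Z_i\mid X_i=x]$, and let $\Pi$ be an orthogonal projection of rank $R$. Then*
$$\mathbb E\,U(Z,\Pi)=\|\Pi\mu\|^2,\qquad \mathrm{Var}\,U(Z,\Pi)\le C\big(\|\Pi\mu\|^2/n+R/n^2\big).$$

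*Proof.* Given unit 1, the kernel of $U$ has expectation $\langle Z_1,\Pi\mu(X_1)\rangle$. This variable has mean $\|\Pi\mu\|^2$ and second moment at most $C\|\Pi\mu\|^2$. The kernel itself has second moment at most $C\iint\Pi(x,x')^2=CR$. Hoeffding's variance formula gives the result. ∎

In Lemmas 4 and 5, $p$ is any measurable function on $\mathcal X^2$ with $\epsilon\le p\le1/\epsilon$.

**Lemma 4.** *Let $\tilde f$ denote the averages of $f$ over the cubes of $\mathcal G(KN)$.*

*(a) If $\|f\|_{C^{s'}}\le C$ with $s'\le\ell$, then $\|f-\tilde f\|\le C(\|f\|/K+N^{-s'})$, with $C$ independent of $K$.*

*(b) There are $\lambda,c>0$, depending only on $\epsilon$ and $M$, with the following property. If vector functions $f_1,\dots,f_M$ satisfy $\sum_a\|f_a-\tilde f_a\|^2\le\lambda\sum_a\|f_a\|^2$, then*
$$\Big\|\bar\Pi\Big(p\sum_af_a\otimes f_a\Big)\Big\|\ge c\sum_a\|f_a\|^2.$$

*Proof.* (a) The function $f$ is within $CN^{-s'}$ of a piecewise polynomial $P$ on $\mathcal G(N)$. Equivalence of norms on polynomials gives $\|\nabla P\|\le CN\|P\|$, cube by cube. Poincaré's inequality then gives $\|P-\tilde P\|\le C\|P\|/K$.

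(b) Put $S=\sum_a\|f_a\|^2$ and $\Gamma=\sum_a\tilde f_a\otimes\tilde f_a$. The kernel $\Gamma$ is positive semidefinite, with rank at most $M$ and trace at least $(1-\lambda)S$. Hence $\|\Gamma\|\ge(1-\lambda)S/\sqrt M$.

Since $\Gamma$ is constant on cells, $\|\bar\Pi(p\Gamma)\|\ge\epsilon\|\Gamma\|$. Finally, $\|p(\Gamma-\sum_af_a\otimes f_a)\|\le2\sqrt\lambda\,S/\epsilon$. Take $\lambda$ small. ∎

The next lemma is the isoperimetric step. It shows that if $f^2$ has little energy at fine scales, then $f$ keeps its sign over much of the coarse grid.

**Lemma 5.** *For each sufficiently large $K$, there are $\lambda,c>0$, depending only on $(q,\ell,\epsilon,K)$, with the following property. Let $f$ and $b$ be continuous on $\mathcal X$, with $\epsilon\le b\le1/\epsilon$, and let $\rho=\|f\|>0$. For $0\le j\le k$, let $P_j$ be piecewise polynomial of degree at most $\ell$ on $\mathcal G(N_j)$. Suppose that*

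*(i) $\|P_{j+1}-P_j\|^2\le\lambda\rho^4(4^{-j}+2^{-k})$ for all $j<k$;*

*(ii) $\sup_Q|P_k-bf^2|\le\lambda(\sup_Qf^2+\rho^2)$ for all $Q\in\mathcal G(N_k)$.*

*Then $\|\bar\Pi(p\,f\otimes f)\|\ge c\rho^2$.*

*Proof.* For a polynomial of degree at most $\ell$ on a cube, the supremum norm and the averaged $L^1$ and $L^2$ norms are equivalent. For small $\lambda$, (ii) therefore gives
$$\sup_Qf^2\le C\Big(\frac1{|Q|}\int_Qf^2+\rho^2\Big).\tag{16}$$

*Good cubes.* Let $t_j=2^{-j/4}+2^{-(k-j)/4}$, so that $\sum_{j<k}t_j\le C$. For $I\in\mathcal G(N)$, define
$$a_I^2=\frac1{|I|}\int_If^2,\qquad E_I=\sum_{j<k}2^jt_j^{-2}\int_I(P_{j+1}-P_j)^2.$$
By (i),
$$\sum_IE_I\le\lambda\rho^4\sum_{j<k}\big(2^{-j/2}+2^{-(k-j)/2}\big)\le C\lambda\rho^4.$$

Call $I$ good if $a_I^2\ge\rho^2/2$ and $E_I\le\sqrt\lambda\,a_I^4|I|$. The cubes that fail the first condition contribute at most $\rho^2/2$ to $\sum_Ia_I^2|I|=\rho^2$. Those that fail only the second contribute at most $2\rho^{-2}\lambda^{-1/2}\sum_IE_I\le C\sqrt\lambda\,\rho^2$. Thus, for small $\lambda$,
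$$\sum_{I\text{ good}}a_I^2|I|\ge\rho^2/4.\tag{17}$$

*A subcube on which $P_0$ is large.* Fix a good $I$ and write $a=a_I$. The Cauchy–Schwarz inequality gives $\int_I(P_k-P_0)^2\le CE_I$. Combining this with (ii) and (16),
$$\frac1{|I|}\int_I|P_0-bf^2|\le C\lambda^{1/4}a^2.$$
So the average of $P_0$ over $I$ is at least $\epsilon a^2/2$. Also $|P_0|\le Ca^2$ and $|\nabla P_0|\le CNa^2$ on $I$, with $C$ independent of $K$. For large $K$, some cube $B\in\mathcal G(KN)$ inside $I$ therefore satisfies $P_0\ge\epsilon a^2/4$ throughout.

*The zero set in $B$ is covered by cubes of small total surface area.* Choose $c_1>0$ with $c_1\sum_jt_j\le\epsilon/8$. Flag a cube of $\mathcal G(N_{j+1})$ inside $I$ if $|P_{j+1}-P_j|$ exceeds $c_1t_ja^2$ somewhere on it.

On a flagged cube, the average of $(P_{j+1}-P_j)^2$ is at least $ct_j^2a^4$. Its surface area equals $2qN_{j+1}$ times its volume. Summing over all levels, the flagged cubes have total surface area at most
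$$CNE_I/a^4\le C\sqrt\lambda\,N|I|,$$
and total volume at most $C\sqrt\lambda\,|I|$.

Let $Q\in\mathcal G(N_k)$ lie in $I$ and in no flagged cube. Then $|P_k-P_0|\le\epsilon a^2/8$ on $Q$. Condition (ii) first gives $\sup_Qf^2\le Ca^2$, and then gives $|f|\ge\epsilon a/4$ on $Q\cap B$.

*The sign is almost constant on $B$.* Define $\sigma=0$ on the flagged cubes and $\sigma=\operatorname{sign}f$ on the rest of $B$. Since $f$ is continuous and bounded away from zero on the rest, $\sigma$ jumps only across faces of flagged cubes. Its total variation in $B$ is thus at most $C\sqrt\lambda\,N|I|$.

Let $\sigma_B$ be the average of $\sigma$ over $B$. The $L^1$ Poincaré inequality on a cube bounds $\int_B|\sigma-\sigma_B|$ by a constant times the side length times the total variation. Hence
$$\int_B|\sigma-\sigma_B|\le C\sqrt\lambda\,|I|.$$
Choose $e_I\in\{-1,1\}$ with $e_I\sigma_B\ge0$. Then $e_If\ge\epsilon a/4$ on $B$, apart from a set of volume at most $C\sqrt\lambda\,|I|$. Since $|B|=K^{-q}|I|$, for small $\lambda$ the Cauchy–Schwarz inequality gives
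$$ca|I|\le\int_B(e_If)_+\le a|I|,\qquad \int_B(e_If)_-\le C\lambda^{1/4}a|I|.$$

*Conclusion.* Let $I,I'$ be good cubes with subcubes $B,B'$. Using $\epsilon\le p\le1/\epsilon$ and taking $\lambda$ small, we get
$$\Big|\iint_{B\times B'}p\,f\otimes f\Big|\ge c\,a_Ia_{I'}|I|^2.$$
Square this inequality, divide by $|B||B'|$, and sum over all pairs of good cubes. By (17), $\|\bar\Pi(p\,f\otimes f)\|^2\ge c\rho^4$. ∎

**Lemma 6.** *Let $F_1,\dots,F_T$ be bounded local random fields, in the sense of the proof of Proposition 3. Suppose that two of them have mean zero at every point. Let $\omega$ be bounded and nonrandom, and put*
$$\mathcal T=N^q\int_{\mathcal X^T}\omega(x)\prod_tF_t(x_t)\,dx.$$
*Then $\mathbb Ee^{t\mathcal T}\le1+C|t|$ for $|t|\le c$, uniformly in $N$.*

*Proof.* Write $\mathbb E\mathcal T^l$ as an integral over $lT$ points of $\mathcal X$. Mark the $2l$ points that carry the two mean-zero fields. Join two points if they are within $C/N$ of each other. By locality, the integrand vanishes if any marked point is isolated.

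If none is isolated, properly two-color a spanning forest of this graph. Some set $S$ of $l$ marked points has a single color, so every point of $S$ is joined to a point outside $S$.

There are at most $4^l$ choices of $S$. Given the points outside $S$, the possible positions of the points in $S$ have volume at most $(ClN^{-q})^l$. Hence $|\mathbb E\mathcal T^l|\le(Cl)^l$. Summing the exponential series, with $l^l\le e^l\,l!$, gives the result. ∎
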